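# Two-Point Tests Determine the Effective Size of a Biased Sample in Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many target examples can be replaced by $n$ examples from a different source. We assume that both distributions depend affinely, in a known way, on an unknown element of a convex set. This holds under covariate shift with known marginals and any convex class of regression functions. No density ratio need exist. The answer is a number $m_{\rm eff}(n)$ defined by tests between pairs of parameters.

Suppose that labels are binary, the loss is bounded, and the likelihood ratios between possible targets are bounded. Then every learner using $c\,m_{\rm eff}(n)$ target examples is matched by one using $n$ source examples: at every parameter, its expected excess over the Bayes risk is at most three times as large. The constant $c$ depends only on the ratio bound. For every covariate shift model, the statement fails at $102\,m_{\rm eff}(n)$. Without the ratio bound, a version holds with an additive error $\eta$ and a sample overhead polylogarithmic in $1/\eta$. For agnostic learning of any finite class, with target densities bounded relative to one fixed distribution, the same number governs worst-case guarantees up to logarithmic factors that do not depend on the class. The reductions are not claimed to be computationally efficient.

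## 1 Introduction

Labeled data are often collected from one population and used to make predictions about another. A clinic sees only patients who were referred to it, and a lender sees only borrowers it approved. Anyone who holds such data needs to know how many unbiased examples they can replace.

The usual answers come from the importance weight $w=P/Q$, where $P$ is the target distribution and $Q$ the source distribution. When $w$ is bounded, rejection sampling turns $n$ source examples into about $n/\sup w$ target examples, which can be given to any learner [18, 23]. An approximate version is available under divergence bounds [2]. Cortes, Mansour and Mohri [4] showed that weighted empirical risk minimization over a class of finite pseudo-dimension needs only a finite second moment $d_2(P\|Q)=\mathrm E_Q[w^2]$. They also proposed choosing other weights by trading bias against variance.

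These answers ignore what is known about the labels, and they can be far from the truth. Suppose that the probability of a positive label is a harmonic function on the unit disc with values in $[1/4,3/4]$. Let the source points lie on the circle of radius $1/4$ and the target points on the circle of radius $1/2$. The supports are disjoint, so there are no importance weights. Our results show that $n$ source examples nevertheless replace order $\sqrt n$ target examples, for every learner and every bounded loss, up to a factor of three in the excess over the Bayes risk. They also show that this order is the best possible.

We study all models in which the source and target laws depend affinely on a parameter in a convex set. We define $m_{\rm eff}(n)$ to be, roughly, the largest $m$ such that $n$ source examples distinguish every pair of parameters that $m$ target examples distinguish. A source can hardly replace more target examples than this. Our main result is that it does replace this many.

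* **Excess over the Bayes risk (Theorem 1).** For binary labels and bounded target likelihood ratios, only constant factors are lost. The guarantee holds at each parameter separately. The new learner therefore inherits all the fast rates and adaptivity of the original one, including on non-convex parts of the model. A slightly weaker guarantee holds with no bound on likelihood ratios.
* **Excess over the best hypothesis in a finite class (Theorem 2).** For bounded target densities, worst-case guarantees transfer up to logarithmic factors that do not depend on the class.
* **Lower bounds (Propositions 1 and 2).** The number $m_{\rm eff}(n)$ cannot be increased by more than logarithmic factors in the second result or, under covariate shift with noisy labels, by more than a constant factor in the first.

Several lines of work are close to ours. Sharp rates under unbounded or singular shift are known for particular losses and smoothness classes [12, 15, 24]. Norm comparisons for polynomials give transfer without bounded weights [10]. The moduli of Hanneke and Kpotufe [9] compare source and target excess risks for one given loss and class. Two-point tests are known to determine the difficulty of estimating one linear functional over a convex model [6, 7, 20], also without overlap [17]. For general decision problems over convex models, Chen et al. [3] give upper and lower bounds that match polynomially. Our theorems compare the two samples directly, even for problems whose own difficulty is much greater than two-point tests indicate.

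The closest technique is the *less noisy* order on channels [11], which tensorizes [19] and is characterized by $\chi^2$-divergences [16]. Under covariate shift with noisy labels, it essentially gives our comparison of tests when $\|v\|_{L^2(P)}/\|v\|_{L^2(Q)}$ is bounded over differences $v$ of regression functions. That ratio is unbounded in the example above. We show that domination is needed only at the resolution of the sample, where it is also necessary. Ignoring finer resolutions costs a constant *factor* in the risk, however small the risk is.

Throughout, the learner knows the model but not the parameter. The number $m_{\rm eff}(n)$ is a rate of exchange valid for all learners, and a particular problem may enjoy a better one.

Section 2 defines the effective sample size. Sections 3 and 4 give the two learning guarantees and their lower bounds. Section 5 relates $m_{\rm eff}$ to the reweighting problem of [4] and computes it in examples. Section 6 shows that the guarantees cannot be obtained by simulating target examples. The two general tools behind the theorems are proven in the Appendix.

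## 2 Preliminaries

Let $\Theta$ be a convex subset of a real vector space. Each $\theta\in\Theta$ determines a target law $P_\theta$ and a source law $Q_\theta$, possibly on different spaces. These have densities $p_\theta$ and $q_\theta$ with respect to fixed $\sigma$-finite measures. We always assume that the model is *convex*, meaning that $\theta\mapsto P_\theta$ and $\theta\mapsto Q_\theta$ are affine. Examples are i.i.d., learners may be randomized, and logarithms are natural. A *prior* is a finitely supported distribution on $\Theta$.

The main instance is the *covariate shift model*. Here $P$ and $Q$ are fixed distributions on an input space $X$, and $\Theta$ is a convex set of measurable functions $X\to[0,1]$. Under $P_\theta$, the input $x$ is drawn from $P$ and the label $y\in\{0,1\}$ has mean $\theta(x)$. The law $Q_\theta$ is defined in the same way from $Q$.

Known label noise also gives a convex model. So does a known weight function $w$ with an unknown marginal: take $\theta$ to be the source law itself and $P_\theta=wQ_\theta$.

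### 2.1 Divergences

For distributions $D,D'$ with densities $s,t$, define

$$V(D,D')=\int\frac{(s-t)^2}{2(s+t)}=d_2\Big(D\,\Big\|\,\frac{D+D'}2\Big)-1 .$$

This is Le Cam's divergence [14]. It is jointly convex and at most the total variation distance $\mathrm{TV}(D,D')$. Writing $\mathsf H^2=\int(\sqrt s-\sqrt t)^2$, we have the standard inequalities

$$\tfrac12\mathsf H^2\le V\le \mathsf H^2\le \mathrm{KL},\qquad \int\sqrt{st}\le 1-\tfrac12V,\qquad \mathrm{TV}(D^k,D'^k)\le\sqrt{2kV}. \tag{1}$$

We write $V_P(\theta,\theta')=V(P_\theta,P_{\theta'})$ and $V_Q(\theta,\theta')=V(Q_\theta,Q_{\theta'})$.

### 2.2 Effective sample size

Distinguishing two distributions takes order $1/V$ examples. We therefore define $m_{\rm eff}(n)\in[1,\infty]$ by

$$\frac1{m_{\rm eff}(n)}=\sup\Big\{V_P(\theta,\theta')\;:\;\theta,\theta'\in\Theta,\ V_Q(\theta,\theta')\le\frac1n\Big\}. \tag{2}$$

**Lemma 1.** *(a) For every finite $M\le m_{\rm eff}(n)$ and all $\theta,\theta'\in\Theta$,*

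$$M\,V_P(\theta,\theta')\le\max\{1,\ n\,V_Q(\theta,\theta')\}. \tag{3}$$

*(b) Suppose that $M=m_{\rm eff}(n)<\infty$, and let $K\geq1$ be an integer. There are $\theta_0,\theta_1\in\Theta$ with $V_P(\theta_0,\theta_1)\ge 1/(16KM)$ and $\mathrm{TV}(Q_{\theta_0}^{Kn},Q_{\theta_1}^{Kn})\le1/2$.*

*Proof.* Shrink a pair toward its midpoint by a factor $\lambda\in[0,1]$. The pair stays in $\Theta$, the sum of its densities is unchanged, and their difference is multiplied by $\lambda$. Thus both $V_P$ and $V_Q$ are multiplied by $\lambda^2$.

For (a), if $V_Q>1/n$, shrink the pair until $V_Q=1/n$, and then apply (2). For (b), choose a pair with $V_Q\le1/n$ and $V_P\ge1/(2M)$. Shrink it with $\lambda^2=1/(8K)$ and apply (1). □

We use two standard facts. The first is Le Cam's two-point bound. Suppose that two non-negative losses satisfy $\Delta_0(h)+\Delta_1(h)\ge s$ for all $h$, and that the two sample laws are within total variation $1/2$. Then every learner has expected loss at least $s/4$ under one of them.

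The second is a case of the minimax theorem [8].

**Lemma 2.** *Let $\mathcal B$ be a compact convex set, and let $r_\theta$, $\theta\in\Theta$, be continuous affine functions on it. Suppose that for each prior $\pi$ some $B\in\mathcal B$ satisfies $\sum_\theta\pi(\theta)r_\theta(B)\le0$. Then some $B\in\mathcal B$ satisfies $r_\theta(B)\le0$ for all $\theta$.*

In our applications, $\mathcal B$ consists of the measurable maps from a $\sigma$-finite measure space into a compact convex subset of $\mathbb R^k$. This set is weak-\* compact in $L^\infty$. Expected risks are integrals against $L^1$ functions, so they are continuous.

## 3 Learning Guarantees - Unrestricted Case

Let the target examples lie in $X\times\{0,1\}$, with density $p_\theta(x,y)$ relative to a measure $\mu$ on $X$ and counting measure on the labels. Let $Y'$ be a compact metric space of predictions and $L\colon Y'\times\{0,1\}\to[0,1]$ a continuous loss. The zero-one loss and the squared loss are examples. For $h\colon X\to Y'$, put

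$$R_\theta(h)=\mathop{\mathrm E}_{P_\theta}[L(h(x),y)],\qquad R^*_\theta=\inf_hR_\theta(h),\qquad \Delta_\theta(h)=R_\theta(h)-R_\theta^* ,$$

where the infimum is over all measurable predictors. For a learner $A$, let $\Delta_\theta(A)$ be the expected value of $\Delta_\theta$ at its output. Risk is always measured on the target, whichever kind of example the learner receives.

For $\tau\in(0,1/2]$, we call the target *$\tau$-noisy* if $p_\theta\ge\tau(p_\theta+p_{\theta'})$ almost everywhere for all $\theta,\theta'$. Under covariate shift, this holds whenever $\tau\le\theta(x)\le1-\tau$ for all $\theta$ and $x$. It places no restriction on $P$ or $Q$.

**Theorem 1.** *Let $A$ be any learner that uses $m\geq 1$ target examples.*

*(a) Suppose that the target is $\tau$-noisy and that*

$$m\le\frac{\tau}{64\log(1/\tau)}\;m_{\rm eff}(n).$$

*Then there is a learner $B$ that uses $n$ source examples and satisfies*

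$$\Delta_\theta(B)\le3\,\Delta_\theta(A)\qquad\text{for every }\theta\in\Theta .$$

*(b) With no noise assumption, suppose that $\ell\ge2$ and $32\,\ell\,(m+\ell)\le m_{\rm eff}(n)$. Then there is a learner $B$ that uses $n$ source examples and satisfies*

$$\Delta_\theta(B)\le7\,\Delta_\theta(A)+20e^{-\ell}\qquad\text{for every }\theta\in\Theta .$$

*Proof.* Following Schervish [21], we write the excess risk as a mixture of the errors of weighted tests. Theorem 3 of the Appendix then compares the two samples test by test.

The function $G(u)=\min_a[(1-u)L(a,0)+uL(a,1)]$ is concave and $1$-Lipschitz on $[0,1]$. Hence there is a measure $\nu$ on $(0,1)$, of mass at most $2$, such that

$$G(u)=G(0)+G'(0+)\,u-\int(u-c)_+\,\nu(dc).$$

Define the affine function $\xi_{x,c}(\theta)=(1-c)\,p_\theta(x,1)-c\,p_\theta(x,0)$. Evaluate $G$ at the conditional probability of the label $1$ and integrate over the target marginal. This gives

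$$R_\theta^*=(\text{an affine function of }\theta)-\iint\xi_{x,c}(\theta)_+\,\nu(dc)\,\mu(dx). \tag{4}$$

Fix a prior $\pi$. Let $S$ consist of $j$ target examples and $k$ source examples, and let $b(j,k)$ be the least $\pi$-average excess risk of a learner that sees $S$. Since $R_\theta(h)$ is affine in $\theta$, the best output is the Bayes predictor for $\bar\theta=\mathrm E[\theta\mid S]$. Therefore $b(j,k)=\mathrm E[R^*_{\bar\theta}-R^*_\theta]$.

The affine part of (4) cancels in this difference. For any integrable $\xi$, we have $\mathrm E[\xi_+]-(\mathrm E\xi)_+=\min\{\mathrm E\xi_+,\mathrm E\xi_-\}$. Thus

$$b(j,k)=\iint \mathrm E\Big[\min\big\{\mathrm E[(\xi_{x,c})_+\mid S],\ \mathrm E[(\xi_{x,c})_-\mid S]\big\}\Big]\,\nu(dc)\,\mu(dx).$$

The integrand is the quantity $T(j,k)$ of Theorem 3 for the measures $\alpha_0=(\xi_{x,c})_-\,\pi$ and $\alpha_1=(\xi_{x,c})_+\,\pi$. Their total mass is $\mathrm E_\pi|\xi_{x,c}|$, whose integral over $(x,c)$ is at most $2$. Integrating Theorem 3 gives

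$$b(0,n)\le3\,b(m,0)\ \text{ in case (a)},\qquad b(0,n)\le7\,b(m,0)+20e^{-\ell}\ \text{ in case (b)}.$$

Also $b(m,0)\le\mathrm E_\pi[\Delta_\theta(A)]$. So for every prior, some source learner satisfies the required inequality on average.

It remains to remove the prior. Let $\Gamma\subset[0,1]^2$ be the convex hull of the vectors $(L(a,0),L(a,1))$, which is compact. The risk of a source learner depends only on the map that sends $(S,x)$ to the mean loss vector of its prediction at $x$. Every measurable map into $\Gamma$ arises in this way, by Carathéodory's theorem and measurable selection. Lemma 2, applied to these maps, completes the proof. □

The same proof covers labels in $[0,1]$ with the squared loss. Indeed, $(a-y)^2$ differs from $(1-y)a^2+y(1-a)^2$ by a term that does not involve $a$. One replaces $p_\theta(x,1)$ and $p_\theta(x,0)$ by the densities of the measures $\mathrm E[y;\,x\in\cdot\,]$ and $\mathrm E[1-y;\,x\in\cdot\,]$.

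The learner $A$ need not be good on all of $\Theta$. Suppose that it has excess risk $O(m^{-s})$ on a subset defined by sparsity or by a margin condition. In case (a), with the largest permitted $m$, the learner $B$ has excess risk $O(m_{\rm eff}(n)^{-s})$ there. One learner $B$ achieves this on all such subsets at once.

The following bound holds for every covariate shift model.

**Proposition 1** (Lower bound)**.** *Consider a covariate shift model with $M=m_{\rm eff}(n)<\infty$, and the squared loss. For every $m$ there is a learner $A$ using $m$ target examples with the following property. For every learner $B$ using $n$ source examples, some $\theta$ has $\Delta_\theta(B)>0$ and*

$$\Delta_\theta(B)\ge\tfrac18\,e^{m/(32M)}\,\Delta_\theta(A).$$

*In particular, the conclusion of Theorem 1(a) fails for $m\ge102M$.*

*Proof.* Take $\theta_0,\theta_1$ from Lemma 1(b) with $K=1$, and let $D=\|\theta_0-\theta_1\|_{L^2(P)}^2>0$. Here $\Delta_\theta(h)=\|h-\theta\|^2_{L^2(P)}$.

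Let $A$ output whichever of $\theta_0,\theta_1$ has the larger likelihood. By (1), it errs under either parameter with probability at most $(1-V_P/2)^m\le e^{-m/(32M)}$. Thus $\Delta_{\theta_i}(A)\le De^{-m/(32M)}$ for $i=0,1$.

On the other hand, $\Delta_{\theta_0}(h)+\Delta_{\theta_1}(h)\ge D/2$ for every $h$. The two-point bound gives $\Delta_{\theta_i}(B)\ge D/8$ for some $i$. □

An additive term is unavoidable in Theorem 1(b). Let $P$ and $Q$ be point masses at two different inputs, where the label has means $t$ and $1/4+t/2$ respectively, for $t\in[0,1]$. Then $m_{\rm eff}(n)\to\infty$. One target example gives zero classification error at both $t=0$ and $t=1$, and no number of source examples does so.

## 4 Learning Guarantees - Agnostic Case

We now compare the learner with the best member of a finite set $H$. The target examples may lie in any space. We require only that $R_\theta(h)\in[0,1]$ be affine in $\theta$ for each $h\in H$, which holds for the target expectation of any loss with values in $[0,1]$. Learners output elements of $H$, and we put

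$$\Delta^H_\theta(h)=R_\theta(h)-\min_{h'\in H}R_\theta(h').$$

We assume that $P_\theta\le\Lambda P_*$ for all $\theta$, for some distribution $P_*$ and some $\Lambda\geq1$. Every covariate shift model satisfies this with $\Lambda=2$, by giving $P_*$ uniformly random labels.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/4$, $1\le m\le m_{\rm eff}(n)/50$ and $\ell=\log(\Lambda m/\epsilon)$. Suppose that a learner $A$ using $m$ target examples satisfies $\Pr_\theta[\Delta^H_\theta\le\epsilon]\ge3/4$ for every $\theta\in\Theta$. Then some learner using at most $C\ell^2n$ source examples satisfies*

$$\mathrm E_\theta[\Delta_\theta^H]\le C\ell\,\epsilon\qquad\text{for every }\theta\in\Theta .$$

*Proof.* By Lemma 2, it suffices to obtain the bound on average over an arbitrary prior. We construct hypotheses $h_0,h_1,\dots$ that are allowed to depend on $\theta$, and we reduce that dependence at each step. Conditioning on a near-optimal action is an idea from the Bayesian analysis of bandits [5, 13]. Averaging the chain rule over time follows [22].

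Lemma 4 of the Appendix assigns to each prior a random hypothesis $h$, drawn given $\theta$, such that

$$\mathrm E[\Delta^H_\theta(h)]\le3\epsilon,\qquad I(\theta;h)\le2\epsilon^2+C_0\ell\,\min\{m,\ n\,I(\theta;Z)\}. \tag{5}$$

Here $I$ is mutual information, $Z\sim Q_\theta$ is one source example, and $C_0\geq1$ is an absolute constant.

Let $F_j$ denote the data recorded after $j$ steps, with $F_0$ empty, and put $a_j=I(\theta;h_j\mid F_j)$. Draw $h_0$ by applying (5) to the given prior. Let $b=\lceil2C_0\ell n\rceil$.

For step $j+1$, let $Z_1,\dots,Z_b$ be fresh source examples. Given $\theta$, they are independent of $(h_j,F_j)$, so $I(h_j;Z_1,\dots,Z_b\mid F_j)\le a_j$. Choose $t$ uniformly from $\{0,\dots,b-1\}$ and set $F_{j+1}=(F_j,t,Z_1,\dots,Z_t)$. The chain rule gives

$$I(h_j;Z_{t+1}\mid F_{j+1})\le a_j/b .$$

Define $\theta'=\mathrm E[\theta\mid h_j,F_{j+1}]$, which lies in $\Theta$. By affinity, $Z_{t+1}$ has law $Q_{\theta'}$ given $(h_j,F_{j+1})$. Given $F_{j+1}$, the law of $\theta'$ is finitely supported. Apply (5) to this law and draw $h_{j+1}$ given $\theta'$, using fresh randomness. This step is measurable, because the construction in Lemma 4 is a Borel function of the finitely many weights involved.

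By data processing,

$$a_{j+1}\le I(\theta';h_{j+1}\mid F_{j+1})\le2\epsilon^2+C_0\ell n\,a_j/b\le2\epsilon^2+a_j/2 .$$

Given $(h_j,F_{j+1})$, the new hypothesis is independent of $\theta$. Using the affinity of the risk twice, we get

$$\mathrm E[R_\theta(h_{j+1})]=\mathrm E[R_{\theta'}(h_{j+1})]\le \mathrm E[R_{\theta'}(h_j)]+3\epsilon=\mathrm E[R_\theta(h_j)]+3\epsilon .$$

Take $k=\lceil\log_2(C_0\ell m/\epsilon^2)\rceil=O(\ell)$. Since $a_0\le2\epsilon^2+C_0\ell m$, we obtain $a_k\le5\epsilon^2$ and $\mathrm E[\Delta^H_\theta(h_k)]\le3(k+1)\epsilon$.

The learner outputs a draw from the conditional law of $h_k$ given $F_k$. This requires only the data and the prior. By Pinsker's inequality, its average excess risk is at most $3(k+1)\epsilon+\sqrt{a_k/2}=O(\ell\epsilon)$. It uses at most $kb=O(\ell^2n)$ examples. □

**Proposition 2** (Lower bound)**.** *Consider any convex model with $M=m_{\rm eff}(n)<\infty$, and any integers $m,K\ge1$. There are a finite set $H$ and a loss on target examples, with values in $[0,1]$, for which the following hold.*

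* *Some learner using $m$ target examples has $\mathrm E_\theta[\Delta^H_\theta]\le5/m$ for all $\theta$.*
* *Every learner using $Kn$ source examples has $\mathrm E_\theta[\Delta^H_\theta]\ge1/(256KM)$ for some $\theta$.*

*Proof.* Take $\theta_0,\theta_1$ from Lemma 1(b). Put $V=V_P(\theta_0,\theta_1)$ and $g=(p_{\theta_1}-p_{\theta_0})/(p_{\theta_1}+p_{\theta_0})$, with $0/0=0$. Let $H$ be the set of multiples of $1/(2m)$ in $[-1,1]$. The loss of $h$ on an example $z$ is $(1-hg(z))^2/4$.

For the upper bound, fix any $\theta$. Let $a$ and $b$ be the means of $g$ and $g^2$ under $P_\theta$, and let $\hat a,\hat b$ be their empirical versions. We may assume $b>0$. Let $h^*$ minimize $r(h)=-2ah+bh^2$ over $[-1,1]$, and let $\hat h$ minimize its empirical version. Then

$$b\,(\hat h-h^*)^2\le r(\hat h)-r(h^*)\le2|\hat h-h^*|\,\big(|\hat a-a|+|\hat b-b|\big).$$

Hence $r(\hat h)-r(h^*)\le8[(\hat a-a)^2+(\hat b-b)^2]/b$. Both empirical means have variance at most $b/m$, and the risk is $(1+r)/4$. So the expected excess risk is at most $4/m$. Rounding $\hat h$ to $H$ adds less than $1/m$.

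For the lower bound, $g$ has mean $V$ under $P_{\theta_1}$ and mean $-V$ under $P_{\theta_0}$. Its second moment is at most $2V$ under each. Thus $R_{\theta_0}(h)+R_{\theta_1}(h)\ge1/2$ for every $h$. Taking $h=\pm1/2$ shows that each minimal risk is at most $(1-V/2)/4$. The two excess risks therefore sum to at least $V/4$, and the two-point bound gives $V/16\ge1/(256KM)$. □

By Markov's inequality, this problem meets the accuracy assumption of Theorem 2 with $\epsilon=20/m$ when $m\geq80$. The conclusion of the theorem can therefore hold for it only if $m=O(\ell^3\,m_{\rm eff}(n))$.

## 5 Relationship with reweighting

In the covariate shift model, write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the two $L^2$ norms. Define

$$\omega(n)=\sup\{\|v\|_P\;:\;v\in\Theta-\Theta,\ \|v\|_Q\le n^{-1/2}\}.$$

The identity in the next statement is the duality of optimal recovery [6].

**Proposition 3.** *In every covariate shift model,*

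$$\omega(n)=\sup_{\|f\|_P\le1}\ \inf_{u\in L^2(Q)}\Big\{\sup_{v\in\Theta-\Theta}\big|\mathrm E_P[fv]-\mathrm E_Q[uv]\big|+\frac{\|u\|_Q}{\sqrt n}\Big\}. \tag{6}$$

*If every $\theta\in\Theta$ takes values in $[\tau,1-\tau]$, then*

$$2\tau\,\omega(n)^2\le \frac1{m_{\rm eff}(n)}\le\frac{\omega(n)^2}{2\tau}.$$

*Proof.* The inequality $\le$ in (6) follows from Cauchy–Schwarz.

For the reverse, let $|v|$ be the gauge of the symmetric convex set $\Theta-\Theta$ on its span $E$. If $\|f\|_P\le1$, then

$$|\mathrm E_P[fv]|\le\omega(n)\max\{|v|,\sqrt n\|v\|_Q\}\qquad\text{for all }v\in E.$$

Extend this functional from the diagonal of $E\times L^2(Q)$ by the Hahn–Banach theorem. We obtain $\mathrm E_P[fv]=\varphi(v)+\mathrm E_Q[uv]$, where $\sup_{\Theta-\Theta}|\varphi|+\|u\|_Q/\sqrt n\le\omega(n)$. This proves (6).

For Bernoulli laws with means $s,t$ and average $r=(s+t)/2$, we have $V=(s-t)^2/(4r(1-r))$. Hence

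$$\|\theta-\theta'\|_P^2\le V_P(\theta,\theta')\le\|\theta-\theta'\|_P^2/(2\tau),$$

and likewise for $Q$. The upper bound on $1/m_{\rm eff}(n)$ follows at once. For the lower bound, multiply any $v$ admissible for $\omega(n)$ by $\sqrt{2\tau}$. □

When $\Theta$ contains all functions into $[0,1]$ and $f=1$, the expression in braces is $\mathrm E_Q|w-u|+\sqrt{\mathrm E_Q[u^2]/n}$. This is the objective proposed in [4, Eq. (11)]. In general, (6) measures how well reweighting estimates one target average at a time. For noisy labels, Theorem 1 shows that this quantity determines the worth of the sample to every learner.

### 5.1 Examples

**No prior knowledge.** If $\Theta$ contains all functions into $[0,1]$, the pointwise divergence between two label laws can be any function $\phi$ into $[0,1]$. Therefore

$$1/m_{\rm eff}(n)=\sup\{\mathrm E_P[\phi]\;:\;0\le\phi\le1,\ \mathrm E_Q[\phi]\le1/n\}.$$

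It follows that $m_{\rm eff}(n)\ge n/\sup w$ and $m_{\rm eff}(n)\ge\sqrt{n/d_2(P\|Q)}$. For centered Gaussians with $\sigma_P>\sigma_Q$, as considered in [4], the Neyman–Pearson lemma gives $m_{\rm eff}(n)=n^{\sigma_Q^2/\sigma_P^2+o(1)}$, whether or not $d_2$ is finite.

**Lipschitz regression functions.** Let $P$ be uniform on $[0,1]$, and let $Q$ have density $(1+\gamma)x^\gamma$ with $\gamma>0$. Let $\Theta$ consist of the $1$-Lipschitz functions into $[1/4,3/4]$. For $v\in\Theta-\Theta$ and $x\le r\le1/2$, we have $v(x)^2\le2v(x+r)^2+8r^2$. Hence

$$\|v\|_P^2\le3r^{-\gamma}\|v\|_Q^2+8r^3 .$$

Take $r=\frac12n^{-1/(3+\gamma)}$. The function $v(x)=(r-x)_+$ shows that the resulting bound has the right order, so $m_{\rm eff}(n)\asymp n^{3/(3+\gamma)}$. Without prior knowledge the value is $n^{1/(1+\gamma)}$. For $\gamma\ge1$, the second moment of $w$ is infinite.

**Disjoint supports.** Let $\Theta$ consist of the harmonic functions from the unit disc into $[1/4,3/4]$. Let $Q$ and $P$ be uniform on the centered circles of radii $r$ and $R$, where $0<r<R<1$, and put $\kappa=\log R/\log r$.

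On the circle of radius $\rho$, a function $v\in\Theta-\Theta$ has squared norm $\sum_k|c_k|^2\rho^{2|k|}$, with $\sum_k|c_k|^2\le1$. Hölder's inequality gives $\|v\|_P\le\|v\|_Q^\kappa$. The function $\frac14\mathrm{Re}\,z^k$, with $k$ the least integer such that $r^{2k}\le1/n$, attains this order. Thus $m_{\rm eff}(n)\asymp n^\kappa$. The example in the introduction has $\kappa=1/2$.

## 6 Relationship with rejection sampling

Rejection sampling serves every learner by producing target examples. Theorem 1 applies even when not one such example can be produced.

**Proposition 4.** *For every $n$ there is a $\frac14$-noisy covariate shift model with $m_{\rm eff}(n)\ge n/6$ and the following property. No procedure turns $n$ source examples into one example whose law is within total variation $1/5$ of $P_\theta$ for all $\theta$.*

*Proof.* Let $N$ be odd. Let $P$ be uniform on $\{1,\dots,N\}$, and let $Q$ be uniform on the disjoint set $\{\pm1\}^N$. Let $\Theta$ be the convex hull of the functions $\theta_s$, $s\in\{\pm1\}^N$, given by

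$$\theta_s(i)=\tfrac12+\tfrac14s_i,\qquad\theta_s(\sigma)=\tfrac12+\tfrac14\operatorname{sgn}\langle s,\sigma\rangle .$$

For $v\in\Theta-\Theta$ we have $\mathrm E_Q[v(\sigma)\sigma_i]=c_Nv(i)$, where $c_N=\mathrm E|\sum_i\sigma_i|/N$. Khintchine's inequality gives $c_N\ge(3N)^{-1/2}$. By Bessel's inequality, $\|v\|_Q^2\ge\|v\|_P^2/3$. Proposition 3 now gives $m_{\rm eff}(n)\ge n/6$.

Draw $s$ uniformly, and fix the internal randomness of the procedure. Call its output $(i,y)$ a success if $2y-1=s_i$. A true target example succeeds with probability $3/4$.

Except with probability at most $2n/\sqrt N$, every source input satisfies $|\langle s,\sigma\rangle|\ge3$. On that event, flipping the coordinate of $s$ named by the output leaves the likelihood of the data unchanged. This flip maps successes injectively to failures. So the procedure succeeds with probability at most $1/2+n/\sqrt N$. It remains to take $N>400n^2$. □

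A variant shows why Theorem 2 concerns worst-case guarantees. Change the target values to $\theta_s(i)=(1+s_i)/2$. Then $V_P\le\|v\|_P\le\sqrt{12V_Q}$, so $m_{\rm eff}(n)\ge\sqrt{n/12}$ for every $N$. Let $H$ consist of the pairs $(i,y)$, with risk $|\theta(i)-y|$. One target example gives zero excess risk at every $\theta_s$. Any learner using $n$ source examples has average excess risk at least $1/2-n/\sqrt N$ over these parameters. Thus Theorem 1(b) does not extend to arbitrary affine risks.

Convexity is also needed. Keep $Q$, take $N$ even, and let $P$ be a point mass at a new input $x_0$. Consider only the $N$ parameters

$$\theta_j(\sigma)=\tfrac12+\tfrac14\sigma_j,\qquad \theta_j(x_0)=\tfrac12+\tfrac14(-1)^j .$$

Every pair satisfies $V_P\le2V_Q$, and target examples classify $x_0$ with exponentially small excess risk. Yet the law of $n$ source examples, averaged over the even $j$ or over the odd $j$, has $\chi^2$-divergence at most $(2/N)(5/4)^n$ from the law with purely random labels. For large $N$ the source is useless.

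## 7 Conclusion

In convex models, pairwise tests determine how many target examples a source sample can replace. Under covariate shift with noisy binary labels, they do so up to constants for the excess over the Bayes risk, for every learner and at every parameter. For worst-case agnostic learning of finite classes with bounded target densities, they do so up to logarithmic factors.

We do not know whether the logarithmic factors in Theorem 2 are necessary. Our learners come from a minimax argument, and finding efficient versions for specific models remains open.

## A General comparison of composite tests

Let $\alpha_0,\alpha_1$ be finitely supported non-negative measures on $\Theta$, and let $W$ be the sum of their masses. For a sample $S=(z_1,\dots,z_j,z'_1,\dots,z'_k)$ of $j$ target examples and $k$ source examples, define

$$g_i(S)=\sum_\theta\alpha_i(\theta)\prod_{l\le j}p_\theta(z_l)\prod_{l\le k}q_\theta(z_l'),\qquad T(j,k)=\int\min\{g_0,g_1\}.$$

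Thus $T(j,k)$ is the least weighted error of a test between $\alpha_0$ and $\alpha_1$. The observation spaces are arbitrary.

**Theorem 3.** *Under the conditions on the model, $m$ and $n$ in Theorem 1(a),*

$$T(0,n)\le3\,T(m,0).$$

*Under those in Theorem 1(b),*

$$T(0,n)\le7\,T(m,0)+10e^{-\ell}W .$$

The proof exchanges target examples for source examples gradually, in the manner of Slepian's interpolation. We first replace the minimum by a function whose *relative* decrease after one example can be bounded from both sides. For $\beta\in[0,1/2]$ and $a,b>0$, define

$$\Psi_\beta(a,b)=\frac{uv}{u+v},\qquad u=a^{1-\beta}b^\beta,\qquad v=a^\beta b^{1-\beta}.$$

Set $\Psi_\beta(a,b)=0$ if $ab=0$. This function is non-decreasing in each argument and homogeneous of degree one. It satisfies

$$\tfrac12\min\{a,b\}\le\Psi_\beta(a,b)\le\min\{a,b\}^{1-\beta}\max\{a,b\}^\beta. \tag{7}$$

**Lemma 3.** *Let $a,b>0$, and let $s,t$ be probability densities with divergence $V$. Put*

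$$d=1-\frac{\int\Psi_\beta(as,bt)}{\Psi_\beta(a,b)}.$$

*(i) If $\beta=0$ and $\lambda=a/(a+b)$, then $d\ge2\lambda(1-\lambda)V$. If also $\min\{s,t\}\ge\tau(s+t)$, then $d\le2\lambda(1-\lambda)V/\tau$.*

*(ii) If $0<\beta\le1/2$, then $\beta V\le d\le2V$.*

*Proof.* For $\lambda\in(0,1)$, we have

$$\big((1-\lambda)s+\lambda t\big)\big(\lambda s+(1-\lambda)t\big)=st+\lambda(1-\lambda)(s-t)^2 .$$

Dividing by the second factor and integrating gives

$$1-\int\frac{st}{\lambda s+(1-\lambda)t}=\lambda(1-\lambda)\int\frac{(s-t)^2}{\lambda s+(1-\lambda)t}. \tag{8}$$

In case (i), the left side of (8) equals $d$. Both claims follow from $\min\{s,t\}\le\lambda s+(1-\lambda)t\le s+t$.

In case (ii), the arithmetic–geometric mean inequality gives, wherever $st>0$,

$$\frac1{\Psi_\beta(as,bt)}\le\frac1u\Big(\frac{1-\beta}s+\frac\beta t\Big)+\frac1v\Big(\frac\beta s+\frac{1-\beta}t\Big)=\frac1{\Psi_\beta(a,b)}\Big(\frac{1-\lambda}s+\frac\lambda t\Big).$$

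Here $\lambda\in(0,1)$ depends only on $a$, $b$ and $\beta$. Thus $d$ is at most the quantity in (8). That quantity is at most $2V$, because $\lambda s+(1-\lambda)t\ge\lambda(1-\lambda)(s+t)$.

For the lower bound, Hölder's inequality and (1) give

$$\int s^{1-\beta}t^\beta\le\Big(\int\sqrt{st}\Big)^{2\beta}\le(1-V/2)^{2\beta}\le1-\beta V ,$$

and the same holds with $s$ and $t$ exchanged. The function $(u,v)\mapsto uv/(u+v)$ is concave, homogeneous and non-decreasing. Jensen's inequality therefore yields $\int\Psi_\beta(as,bt)\le(1-\beta V)\Psi_\beta(a,b)$. □

*Proof of Theorem 3.* Fix a finite $M\le m_{\rm eff}(n)$ that satisfies the assumed inequality in place of $m_{\rm eff}(n)$. In case (a), set $\beta=0$ and $r=\tau M$. In case (b), set $\beta=1/\ell$ and $r=\beta M/2$. Define

$$f(j,k)=\int\Psi_\beta(g_0,g_1)\in[0,W].$$

*One example.* Fix $S$ with $g_0(S)g_1(S)>0$. Other samples contribute nothing to $f$, even after they are extended. Let $\theta_i(S)$ be the mean of the distribution proportional to $\alpha_i(\theta)$ times the likelihood of $S$ under $\theta$. This mean lies in $\Theta$ by convexity.

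By affinity, appending a target example $z$ multiplies $g_i(S)$ by $p_{\theta_i(S)}(z)$. Appending a source example $z'$ multiplies it by $q_{\theta_i(S)}(z')$. Therefore

$$f(j,k)-f(j+1,k)=\int\Psi_\beta(g_0,g_1)\,d_P,\qquad f(j,k)-f(j,k+1)=\int\Psi_\beta(g_0,g_1)\,d_Q .$$

Here $d_P(S)$ and $d_Q(S)$ are the values of $d$ in Lemma 3 for $(a,b)=(g_0(S),g_1(S))$, computed from the target densities and the source densities of the *same* pair $\theta_0(S),\theta_1(S)$. Both are non-negative, so $f$ is non-increasing in each argument.

Apply (3) to this pair. In case (a),

$$r\,d_P\le2\lambda(1-\lambda)MV_P\le2\lambda(1-\lambda)(nV_Q+1)\le n\,d_Q+\tfrac12 .$$

In case (b),

$$r\,d_P\le\beta MV_P\le\beta(nV_Q+1)\le n\,d_Q+\tfrac12 .$$

In either case, for all $j$ and $k$,

$$r\,[f(j,k)-f(j+1,k)]\le n\,[f(j,k)-f(j,k+1)]+\tfrac12f(j,k). \tag{9}$$

*Interpolation.* For $t\in[0,1]$, let $J_t$ and $K_t$ be independent Poisson variables with means $(1-t)r/8$ and $tn/8$. Put $\varphi(t)=\mathrm E[f(J_t,K_t)]$. Since $f$ is bounded, we may differentiate term by term. By (9),

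$$\varphi'(t)=\frac r8\,\mathrm E[f(J_t,K_t)-f(J_t+1,K_t)]-\frac n8\,\mathrm E[f(J_t,K_t)-f(J_t,K_t+1)]\le\frac{\varphi(t)}{16}.$$

Hence $\varphi(1)\le e^{1/16}\varphi(0)$. Markov's inequality gives $\Pr[K_1\le n]\ge7/8$, so $\varphi(1)\ge\frac78f(0,n)$. Together with (7), this yields

$$T(0,n)\le2f(0,n)\le\tfrac{16}7e^{1/16}\varphi(0)\le\tfrac52\,\mathrm E[f(J_0,0)]. \tag{10}$$

*Fixed sample size, case (a).* We have $\Psi_0(as,bt)\ge\min\{s,t\}\,\Psi_0(a,b)$. The noise condition then gives $f(j+1,0)\ge\tau f(j,0)$. Combined with monotonicity, this shows that

$$f(j,0)\le(1+\tau^{j-m})\,f(m,0)\qquad\text{for all }j.$$

Since $r\ge64m\log(1/\tau)$ and $\tau\le1/2$,

$$\mathrm E[\tau^{J_0-m}]=\tau^{-m}e^{-(1-\tau)r/8}\le\tau^{3m}\le\tfrac18 .$$

By (7), $f(m,0)\le T(m,0)$. Thus (10) gives $T(0,n)\le\frac52\cdot\frac98\,T(m,0)\le3T(m,0)$.

*Fixed sample size, case (b).* Here $r\ge16(m+\ell)$, so

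$$\Pr[J_0<m]\le2^m\,\mathrm E[2^{-J_0}]=2^me^{-r/16}\le e^{-\ell}.$$

Hence $\mathrm E[f(J_0,0)]\le f(m,0)+e^{-\ell}W$.

For $0\le a\le b$, we have $a^{1-\beta}b^\beta\le e\,(a+e^{-\ell}b)$, as one sees by separating the cases $a\ge e^{-\ell}b$ and $a<e^{-\ell}b$. By (7), it follows that $f(m,0)\le e\,T(m,0)+e^{1-\ell}W$. Substituting in (10) gives

$$T(0,n)\le\tfrac52e\,T(m,0)+\tfrac52(e+1)e^{-\ell}W\le7\,T(m,0)+10e^{-\ell}W.\qquad\square$$

## B Hypotheses that carry little information

**Lemma 4.** *Under the assumptions of Theorem 2, every prior admits a random hypothesis $h$, drawn given $\theta$, that satisfies (5).*

*Proof.* Call $h$ *good* for $\theta$ if $\Delta^H_\theta(h)\le\epsilon$. Let $\bar\theta$ be the prior mean and put $\delta=1/(50m)$. We treat separately the parameters inside and outside the convex set

$$\mathcal C=\{\theta\in\Theta:V_P(\theta,\bar\theta)\le\delta\}.$$

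*Parameters in $\mathcal C$.* Run $A$ on a sample from $P_{\bar\theta}$. For each $\theta\in\mathcal C$, inequality (1) shows that the output is good for $\theta$ with probability at least $3/4-1/5>1/2$. This has two consequences:

* Any two points of $\mathcal C$ have a common good hypothesis.
* For any prior on $\mathcal C$, some hypothesis is good on a set of mass greater than $1/2$.

Put $r(\theta)=\min_{h\in H}R_\theta(h)$. The first consequence gives, for $\theta,\theta'\in\mathcal C$ and $s\in[0,1]$,

$$r(s\theta+(1-s)\theta')\le s\,r(\theta)+(1-s)\,r(\theta')+\epsilon. \tag{11}$$

We claim that $r(\mathrm E\theta)\le\mathrm E[r(\theta)]+3\epsilon$ for every prior on $\mathcal C$. The proof is by induction on the size of the support. Choose a set $G$ of mass $s>1/2$ with a common good hypothesis. Then

$$r(\mathrm E[\theta\mid G])\le\mathrm E[r(\theta)\mid G]+\epsilon ,$$

which proves the claim if $s=1$. Otherwise apply the induction hypothesis on the complement of $G$, and apply (11) to the two conditional means. The total error is at most $s\epsilon+3(1-s)\epsilon+\epsilon\le3\epsilon$.

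Return to the given prior. Let $h^\circ$ be the first minimizer, in a fixed order on $H$, of $\mathrm E[R_\theta(h)1_{\theta\in\mathcal C}]$. Set $h=h^\circ$ whenever $\theta\in\mathcal C$. By the claim,

$$\mathrm E[\Delta^H_\theta(h^\circ)1_{\theta\in\mathcal C}]\le3\epsilon\Pr[\theta\in\mathcal C].$$

*Parameters outside $\mathcal C$.* Draw $h$ from the law $\rho_\theta$ of the output of $A$ under $P_\theta^m$, conditioned on being good for $\theta$. This completes the construction and proves the risk bound in (5).

To bound the information, let $P'=(1-\delta)P_{\bar\theta}+\delta P_*$, and let $\rho'$ be the law of the output of $A$ under $P'^m$. We use the inequality

$$\mathrm{KL}(D\|D')\le\big(2+\log\|dD/dD'\|_\infty\big)\,\mathsf H^2(D,D')$$

from [1, Lemma 5]. For $\theta\notin\mathcal C$, write $V=V_P(\theta,\bar\theta)$, so that $V>\delta$. Convexity of $\mathsf H^2$ and (1) give $\mathsf H^2(P_\theta,P')\le2V+2\delta\le4V$. Also $dP_\theta/dP'\le50\Lambda m$. Thus $\mathrm{KL}(P_\theta\|P')=O(\ell V)$.

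For any distribution $\rho$ and event $G$ with $\rho(G)>0$, splitting the divergence over $G$ and its complement gives

$$\rho(G)\,\mathrm{KL}\big(\rho(\cdot\mid G)\,\|\,\rho'\big)\le\mathrm{KL}(\rho\|\rho')+\log2 .$$

Using data processing and $mV>1/50$, we obtain

$$\mathrm{KL}(\rho_\theta\|\rho')\le\tfrac43\big(m\,\mathrm{KL}(P_\theta\|P')+\log2\big)=O(\ell mV).$$

The mutual information $I(\theta;h)$ is at most the average divergence of the conditional law of $h$ from any fixed distribution. Take the distribution that returns $h^\circ$ with probability $1-\epsilon^2$ and otherwise draws from $\rho'$. For $\theta\in\mathcal C$, the divergence is at most $-\log(1-\epsilon^2)\le2\epsilon^2$. For $\theta\notin\mathcal C$, it is at most $2\log(1/\epsilon)+\mathrm{KL}(\rho_\theta\|\rho')=O(\ell mV)$. Hence, for an absolute constant $C_0\geq1$,

$$I(\theta;h)\le2\epsilon^2+C_0\ell\;\mathrm E\big[m\,V_P(\theta,\bar\theta)\,1_{\theta\notin\mathcal C}\big].$$

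The expectation is at most $m$. Moreover, (3) with $M=50m$ shows that every $\theta\notin\mathcal C$ satisfies

$$m\,V_P(\theta,\bar\theta)\le n\,V_Q(\theta,\bar\theta)\le n\,\mathrm{KL}(Q_\theta\|Q_{\bar\theta}).$$

The prior average of $\mathrm{KL}(Q_\theta\|Q_{\bar\theta})$ is $I(\theta;Z)$, which proves (5). □
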